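# A Sharp Speed Limit for Certified Trust Region Reduced Basis Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In certified trust region reduced basis (RB) methods for PDE-constrained optimization, the trust region is the set on which an a posteriori bound for the relative cost error is at most $\epsilon$, and the RB model is updated only at points of this set. We ask how many updates such a method needs to get from its initial guess to the optimum. We consider snapshot bases for symmetric coercive elliptic problems that are affine in a fixed number of parameters, with a positive cost that is at most quadratic in the state and grows quadratically about an interior minimizer. We show that the optimal worst-case number of updates is $(F(L)+o(1))\log(1/\epsilon)$ as $\epsilon\to0$, and half of this if the cost is corrected by the dual-weighted residual. Here $L$ is the logarithm of the condition number of the operator at the optimum relative to the operator at the initial guess. The function $F$ is explicit, lies within $0.35$ of $2L/\pi^2$, and does not depend on the number of parameters. The lower bound is proved for a semi-infinite thermal fin and holds for every valid error bound and every subproblem solver. The upper bound is attained by an idealized algorithm that uses exact arithmetic and minimizes the reduced cost globally. For the fin we also show that the standard residual bound with a fixed reference parameter forces at least $L^2/(8\pi^2)$ updates whenever $\epsilon\le0.1$.

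**Key words.** reduced basis methods, trust region methods, PDE-constrained optimization, error bounds, complexity, rational approximation

**AMS subject classifications.** 41A20, 49M41, 65K10, 65N15, 90C60

## 1. Introduction

The cost of solving an optimization problem governed by a partial differential equation (PDE) is usually dominated by high-fidelity solves. Reduced models can replace most of these solves. Since the relevant parameter region is not known in advance, such models are often built during the optimization [17, 18].

Yue and Meerbergen [17] proposed to define the trust region of a reduced model through its error estimate. Qian, Grepl, Veroy, and Willcox [13] realized this idea with the reduced basis (RB) method and rigorous error bounds. Their optimizer moves within the set where the relative error bound for the cost is at most $\epsilon$, and a primal and a dual snapshot are computed where it stops. Residual-corrected costs, parameter constraints, and Newton subproblem solvers are added in [2, 10]. In all of these methods, the snapshots determine the trust region, and the trust region determines where the next snapshot may be taken. Keil and Ohlberger [11] report much faster convergence when this restriction is relaxed in the first iterations. The analyses in these works concern limit points of the iteration. We are not aware of a result on how fast the trust region can travel. Continuity alone guarantees steps of order $\epsilon$, or $\epsilon^{1/2}$ for a corrected cost.

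The a priori theory of the RB method does not answer this question, because it leaves the choice of snapshots free. It covers logarithmically spaced samples [12], greedy samples [5], and, recently, general well-distributed samples of one parameter [7]. For matrix pencils, the error of a rational Galerkin approximation is controlled by a Blaschke product, and the best samples solve a Zolotarev problem [3, 4, 6]. We use this description of the error. Our observation is that the trust region constraint turns the extremal problem for the samples into a renewal equation, which can be solved exactly.

After stating the problem and the main theorem in section 2, and collecting approximation estimates in section 3, we make the following contributions:

1. In section 4, we show that the trust region can be moved along any segment with $F(L)\log(1/\epsilon)+O(\log\log(1/\epsilon))$ updates, where $L$ is the length of the segment in Hilbert's projective metric. We then give an algorithm that finds the unknown optimum with the same leading term, for any fixed number of parameters. It requires an interior minimizer with quadratic growth, exact arithmetic, and global minimization of the reduced cost. Correcting the cost halves the leading term.
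2. In section 5, we show on a semi-infinite thermal fin that neither leading term can be improved by any choice of iterates or of error bound. On the same fin, reaching the end of a long segment costs asymptotically twice as many updates as certifying the whole segment with freely placed snapshots. Moreover, the error bound of [13] with a fixed reference parameter forces quadratic growth in $L$, whereas the true error permits linear growth.

The lower bounds apply to the elliptic algorithm of [13]. The upper bounds apply to that algorithm only for steps that advance along a segment. We do not treat parabolic problems.

## 2. Problem formulation

In this section we introduce the optimization problem, the class of methods, and the main result.

### 2.1. Preliminaries

Let $X$ be a real Hilbert space of finite or infinite dimension, and let $\mathcal D\subset\mathbb R^P$ be compact and convex with nonempty interior. We consider continuous forms that are affine in $\mu\in\mathcal D$,

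$$a(w,v;\mu)=a^0(w,v)+\sum_{q=1}^P\mu_qa^q(w,v),\qquad f(v;\mu)=f^0(v)+\sum_{q=1}^P\mu_qf^q(v).\tag{1}$$

This includes the thermal fin of [13], but not the nonlinear coefficient functions that are also allowed there. We assume that $a$ is symmetric and that $a(v,v;\mu)\ge\alpha_{LB}(\mu)\|v\|_X^2$ for a continuous positive function $\alpha_{LB}$.

Let $d$ be a symmetric bilinear form with continuity constant $\gamma_d\ge0$, let $\ell\in X'$, and let $\lambda\mathcal R$ be a continuous regularization term. The optimization problem is

$$\min_{\mu\in\mathcal D}J(\mu):=d(u(\mu),u(\mu))+\ell(u(\mu))+\lambda\mathcal R(\mu),\tag{2}$$

where the primal solution $u(\mu)\in X$ and the dual solution $p(\mu)\in X$ satisfy

$$a(u(\mu),v;\mu)=f(v;\mu),\qquad a(v,p(\mu);\mu)=2d(u(\mu),v)+\ell(v)\qquad\forall v\in X.\tag{3}$$

Since errors are measured relative to the cost, we assume as in [10] that $J>0$ on $\mathcal D$.

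We measure distances by Hilbert's projective (pseudo)metric,

$$L(\mu,\mu'):=\log\sup_{v\ne0}\frac{a(v,v;\mu')}{a(v,v;\mu)}-\log\inf_{v\ne0}\frac{a(v,v;\mu')}{a(v,v;\mu)}.\tag{4}$$

It satisfies the triangle inequality and is bounded by a multiple of the Euclidean distance $\|\mu-\mu'\|$. For example, multiplying one conductivity of a thermal fin by $100$ gives $L\le\log100$.

### 2.2. Certified models and trust regions

For a finite set $S\subset\mathcal D$, let $X_N^{\rm pr}$ and $X_N^{\rm du}$ be the spans of $u(S)$ and $p(S)$. Adding a point to $S$ is called an *update* and costs one primal and one dual solve. The RB solutions $u_N\in X_N^{\rm pr}$ and $p_N\in X_N^{\rm du}$ are defined by requiring that the residuals

$$r^{\rm pr}(v):=f(v;\mu)-a(u_N,v;\mu),\qquad r^{\rm du}(v):=2d(u_N,v)+\ell(v)-a(v,p_N;\mu)$$

vanish on $X_N^{\rm pr}$ and $X_N^{\rm du}$, respectively. With $\Delta_N^{\rm pr}:=\|r^{\rm pr}\|_{X'}/\alpha_{LB}$, we define two models and their error bounds:

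$$J_N^{(1)}:=d(u_N,u_N)+\ell(u_N)+\lambda\mathcal R,\qquad \Delta_N^{(1)}:=\Delta_N^{(2)}+|r^{\rm pr}(p_N)|,\tag{5a}$$

$$J_N^{(2)}:=J_N^{(1)}+r^{\rm pr}(p_N),\qquad \Delta_N^{(2)}:=\|r^{\rm du}\|_{X'}\Delta_N^{\rm pr}+\gamma_d(\Delta_N^{\rm pr})^2.\tag{5b}$$

The pair (5a) is used in [13], and the corrected pair (5b) in [10]. The proof of [13, Theorem 4] shows that $|J-J_N^{(m)}|\le\Delta_N^{(m)}$ for $m=1,2$.

Throughout, we fix $m\in\{1,2\}$ and $\beta\in(0,1)$, assume $0<\epsilon\le0.1$, and write $\Lambda:=\log(1/\epsilon)$. The trust region is

$$\mathcal T(S):=\{\mu\in\mathcal D:\ \Delta_N^{(m)}(\mu)\le\epsilon\,|J_N^{(m)}(\mu)|\}.\tag{6}$$

**Definition 1.** *A sequence $\mu^1,\dots,\mu^{n+1}$ in $\mathcal D$ is* admissible *if $\mu^{k+1}\in\mathcal T(\{\mu^1,\dots,\mu^k\})$ for $1\le k\le n$. It is* weakly admissible *if this holds with $\Delta_N^{(m)}$ replaced by the true error $|J-J_N^{(m)}|$ in* (6). *In either case we say that it reaches $\mu^{n+1}$ with $n$ updates.*

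In the elliptic case, the update points of [13, Algorithm 1], whether accepted or rejected, form an admissible sequence with $m=1$ and $\epsilon$ equal to the initial tolerance. Any other valid error bound leads to weakly admissible sequences.

We denote by $C$ and $c$ positive constants that depend only on $\beta$, on upper bounds over $\mathcal D$ for the norms of $a$, $f$, $d$, and $\ell$, and on lower bounds for $\alpha_{LB}$ and $J$. In Theorem 2, Lemma 5, subsection 4.3, and section 5, they may also depend on $P$, $\mathcal D$, the individual forms in (1), and the quantities $\mu^1,\mu^*,c_*$ below. They never depend on $\epsilon$, $S$, or $\dim X$.

### 2.3. Main result

Let

$$g(x):=\log\coth(x/4),\qquad x>0,$$

and let $F$ be the continuous function on $[0,\infty)$ determined by

$$\int_0^\infty e^{-sL}F(L)\,dL=\frac1{s\,[\psi(s+\frac12)-\psi(\frac12)]},\qquad s>0,\tag{7}$$

where $\psi$ is the digamma function. Lemma 6 shows that $F$ exists and that $0\le F(L)-2L/\pi^2<0.35$.

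**Theorem 2.** *Let $P\ge1$ and $m\in\{1,2\}$. Consider problems as in subsection 2.1, with an initial guess $\mu^1$ and a minimizer $\mu^*$ in the interior of $\mathcal D$ such that, for some $c_*>0$,*

$$J(\mu)-J(\mu^*)\ge c_*\|\mu-\mu^*\|^2\qquad\forall\mu\in\mathcal D.\tag{8}$$

(i) *For every such problem and all sufficiently small $\epsilon$, Algorithm 2 generates an admissible sequence that reaches a point within distance $\epsilon$ of $\mu^*$ with at most*

$$\tfrac1mF(L(\mu^1,\mu^*))\,\Lambda+C\Lambda^{P/(P+1)}$$

*updates.*

(ii) *For every $L>0$ there is such a problem, with $X=H^1(0,\infty)$ and $L(\mu^1,\mu^*)=L$, for which the following holds for all sufficiently small $\epsilon$. Every weakly admissible sequence from $\mu^1$ that reaches a point within distance $\epsilon$ of $\mu^*$ has at least*

$$\tfrac1mF(L)\,\Lambda-C\log\Lambda$$

*updates.*

## 3. Reduced basis approximation

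This section bounds the error along a segment and near a cluster of snapshots. We write $z:=(u,p)$, let $\Pi$ be the orthogonal projection of $X\times X$ onto $X_N^{\rm pr}\times X_N^{\rm du}$, and set

$$\delta(\mu):=\|(I-\Pi)z(\mu)\|.$$

### 3.1. Error bounds and best approximation

We first relate the trust region to $\delta$.

**Lemma 3.** *We have $\Delta_N^{(m)}\le C\delta^m$ on $\mathcal D$. If*

$$\Delta_N^{(m)}(\mu)\ge\beta\epsilon\,|J_N^{(m)}(\mu)|,\tag{9}$$

*in particular if $\mu\notin\mathcal T(S)$, then $\delta(\mu)^m\ge c\epsilon$.*

*Proof.* Céa's lemma gives $\|u-u_N\|_X\le C\delta$, and hence $\|r^{\rm pr}\|_{X'}\le C\delta$. Let $\tilde p$ solve the dual equation in (3) with $u_N$ in place of $u$, so that $\|p-\tilde p\|_X\le C\delta$. Since $p_N$ is the Galerkin projection of $\tilde p$, we obtain $\|\tilde p-p_N\|_X\le C\delta$ and $\|r^{\rm du}\|_{X'}\le C\delta$. Both $\delta$ and $\|p_N\|_X$ are bounded, and the first claim follows from (5).

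If (9) holds, then $J\le|J_N^{(m)}|+\Delta_N^{(m)}\le2\Delta_N^{(m)}/(\beta\epsilon)$ at $\mu$, which gives the second claim. ∎

### 3.2. Snapshots on a segment

For distinct real numbers $x_1,\dots,x_N$, define

$$B(x):=\prod_{j=1}^N\tanh\frac{x-x_j}4.\tag{10}$$

For real $x$ we have $-\log|B(x)|=\sum_jg(|x-x_j|)$. Estimates of the following type are known for resolvents [3, 6]. We need a version that includes the dual solution of a quadratic cost.

**Lemma 4.** *Let $\mu\ne\mu'$ be points of $\mathcal D$, and let $L>0$ satisfy $L(\mu,\mu')\le L\le L(\mu,\mu')+1$. There is a monotone parametrization $\mu(x)$, $0\le x\le L$, of the segment from $\mu$ to $\mu'$ with the following property. If $S$ contains $N\ge1$ distinct points $\mu(x_1),\dots,\mu(x_N)$, then*

$$\delta(\mu(x))\le CN^2L^{-2}|B(x)|,\qquad 0\le x\le L.\tag{11}$$

*Proof.* Let $s_-$ be the infimum in (4), and set

$$\theta_0:=\frac{e^L-e^x}{e^L-1},\qquad\theta_1:=\frac{e^x-1}{s_-(e^L-1)},\qquad\mu(x):=\frac{\theta_0\mu+\theta_1\mu'}{\theta_0+\theta_1}.$$

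We identify $X'$ with $X$ through the inner product $a(\cdot,\cdot;\mu)$, and we let $A'$ be the operator of $a(\cdot,\cdot;\mu')$. By (1), the operator of $(\theta_0+\theta_1)a(\cdot,\cdot;\mu(x))$ is

$$A(x):=\theta_0I+\theta_1A'=I+(e^x-1)K,\qquad K:=\frac{A'/s_--I}{e^L-1}.$$

Here $K$ is self-adjoint with spectrum in $[0,1]$. Along the segment,

$$u=A(x)^{-1}\big(\theta_0f(\cdot;\mu)+\theta_1f(\cdot;\mu')\big),\qquad p=(\theta_0+\theta_1)A(x)^{-1}\big(2d(u,\cdot)+\ell\big).\tag{12}$$

We now complexify $X$ and let $x$ range over the strip $|\operatorname{Im}x|\le\pi(1-\frac1{2N})$. For $t\in[0,1]$, multiplying by $e^{-i\operatorname{Im}x/2}$ and taking the real part gives

$$|1-t+te^x|\ge\cos\Big(\frac{\operatorname{Im}x}2\Big)\,(1-t+te^{\operatorname{Re}x})\ge\frac{e^{-|\operatorname{Re}x|}}{2N}.$$

Thus $\|A(x)^{-1}\|\le2Ne^{|\operatorname{Re}x|}$. Also $|\theta_0|+|\theta_1|\le CL^{-1}e^{|\operatorname{Re}x|}$ and $L\le C$. Hence (12) extends $w:=(I-\Pi)z$ holomorphically to the strip, with

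$$\|w(x)\|\le CN^2L^{-2}e^{4|\operatorname{Re}x|}.$$

The zeros of $B$ in the strip are the simple zeros $x_j$, and $w$ vanishes there. Therefore $e^{-x^2}w(x)/B(x)$ is holomorphic, and it tends to zero as $|\operatorname{Re}x|\to\infty$.

For real $s$ and $0\le t\le\pi/4$ we have $|\tanh(s\pm it)|\ge\tan t$. With $\tau:=\tan\frac\pi{8N}\le0.42/N$, it follows that

$$|B|\ge\Big(\frac{1-\tau}{1+\tau}\Big)^N\ge\frac13$$

on the boundary of the strip. The maximum principle now yields (11). ∎

### 3.3. Clustered snapshots

A small grid of snapshots gives high local accuracy and, by analytic continuation, some global accuracy. The proof uses standard tools and is deferred to Appendix A.1.

**Lemma 5.** *There is a constant $\rho>0$ with the following property. Suppose that $S$ contains a grid $\nu+t\{0,\dots,r\}^P$ with $t>0$ and $r\ge1$, and let $rt\le\eta\le\rho/8$. Then*

$$\delta(\mu)\le C(3\eta/\rho)^{r+1}\qquad\text{for }\mu\in\mathcal D\text{ with }\|\mu-\nu\|\le\eta,\tag{13a}$$

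$$\delta(\mu)\le Ce^{-cr}\qquad\text{for all }\mu\in\mathcal D.\tag{13b}$$

## 4. Trust region framework

Lemmas 3 and 4 suggest that the trust region extends up to the point where the sum $\sum_jg(x-x_j)$ over the earlier snapshots falls to $\Lambda/m$. Subsection 4.1 counts the points of sequences governed by such a rule. Subsections 4.2 and 4.3 apply the upper count to prove Theorem 2(i).

### 4.1. A renewal equation

The kernel $g$ is positive and decreasing, and

$$g(x)=\sum_{j=0}^\infty\frac{e^{-(j+1/2)x}}{j+1/2}.\tag{14}$$

In particular, $e^{x/2}g(x)$ is decreasing. Since $x\coth(x/4)$ is increasing, $g(x)+\log x$ is increasing and $g(x)\ge\log(4/x)$. The next lemma is proved in Appendix A.2.

**Lemma 6.** *There is a continuous, nonincreasing function $\omega\ge2/\pi^2$ on $(0,\infty)$, integrable near zero, such that*

$$\int_0^xg(x-y)\,\omega(y)\,dy=1\qquad\forall x>0.\tag{15}$$

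*The function $F(L)=\int_0^L\omega$ satisfies* (7), *and*

$$\frac{2L}{\pi^2}\le F(L)\le\frac{2L}{\pi^2}+\frac{28\zeta(3)}{\pi^4},\qquad F(L)\le\frac1{g(L)}.\tag{16}$$

Note that $F$ is increasing and concave with $F(0)=0$, and hence subadditive. We begin with the lower count, in which the points may be visited in any order.

**Lemma 7.** *Let $h:\mathbb R\to[\frac12,\infty)$ be Lipschitz continuous with constant $\frac14$. Let $y_1=0,y_2,\dots,y_{n+1}$ be real numbers with $y_{n+1}\ge L>0$, and suppose that*

$$\sum_{j=1}^kg(y_{k+1}-y_j)\ge h(y_{k+1})\qquad\text{whenever }y_{k+1}>\max_{j\le k}y_j.$$

*Then $n\ge\int_0^Lh(x)\,\omega(L-x)\,dx$.*

*Proof.* Fix $x\in(0,L)$. Let $k+1$ be the first index with $y_{k+1}\ge x$, and put $t:=y_{k+1}-x$. Since $e^{s/2}g(s)$ is decreasing,

$$\sum_{j\le n:\ y_j<x}g(x-y_j)\ge e^{t/2}\sum_{j=1}^kg(y_{k+1}-y_j)\ge\Big(1+\frac t2\Big)h(y_{k+1})\ge h(y_{k+1})+\frac t4\ge h(x).$$

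We multiply by $\omega(L-x)$ and integrate over $(0,L)$. An index $j$ with $y_j<L$ contributes at most $\int_{y_j}^Lg(x-y_j)\omega(L-x)\,dx$, which equals one by (15). The other indices contribute nothing. ∎

**Lemma 8.** *Let $h\ge0$ and $0=y_1<\dots<y_n\le L$, and suppose that $\sum_{j=1}^kg(y_{k+1}-y_j)\le h$ for $1\le k<n$. Then*

$$n\le1+(h+1+\log n)F(L).$$

*Proof.* Let $H:=h+1+\log n$, and define comparison points $b_k$ by $HF(b_k)=k-1$. Then $H\omega$ has integral one over each interval $[b_{j-1},b_j]$. The gaps $\tau_k:=b_{k+1}-b_k$ are nondecreasing, so $b_{k+1}\le k\tau_k$.

Since $g$ is decreasing, (15) gives

$$\sum_{j=2}^kg(b_{k+1}-b_j)\ge H\int_0^{b_k}g(b_{k+1}-y)\omega(y)\,dy=H-H\int_{b_k}^{b_{k+1}}g(b_{k+1}-y)\omega(y)\,dy.\tag{17}$$

In the last integral, the first factor is increasing and the second is nonincreasing. We apply Chebyshev's integral inequality and then use the monotonicity of $g(x)+\log x$ twice:

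$$H\int_{b_k}^{b_{k+1}}g(b_{k+1}-y)\omega(y)\,dy\le\frac1{\tau_k}\int_0^{\tau_k}g\le g(\tau_k)+1\le g(k\tau_k)+\log k+1.$$

Because $g(k\tau_k)\le g(b_{k+1}-b_1)$, it follows from (17) that

$$\sum_{j=1}^kg(b_{k+1}-b_j)\ge H-1-\log k\ge h,\qquad1\le k<n.\tag{18}$$

We claim that $y_k\ge b_k$ for all $k\le n$. This holds for $k=1$. Suppose that it holds up to $k$ and that $y_{k+1}<b_{k+1}$. Then $0<y_{k+1}-y_j<b_{k+1}-b_j$ for all $j\le k$, and (18) contradicts the hypothesis. Hence $b_n\le L$, that is, $n-1\le HF(L)$. ∎

### 4.2. Moving the trust region along a segment

Condition (9) is part of the boundary termination criterion (52b) of [13]. We now bound how often it can occur along a segment.

**Theorem 9.** *Let $\mu^1=\mu,\mu^2,\dots,\mu^n$ be distinct points that lie in this order on the segment from $\mu$ to $\mu'$ in $\mathcal D$. Suppose that for each $k<n$, condition* (9) *holds at $\mu^{k+1}$ for some snapshot set containing $\mu^1,\dots,\mu^k$. Then*

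$$n\le\tfrac1mF(L(\mu,\mu'))\,\Lambda+C\log\Lambda,\tag{19}$$

*where $C$ does not depend on $P$ or on the segment.*

*Proof.* Take $L$ as in Lemma 4 and write $\mu^k=\mu(y_k)$. By Lemmas 3 and 4, the hypothesis of Lemma 8 holds with

$$h=\Lambda/m+2\log n+2\log(1/L)+C.$$

By (16) and $g(L)\ge\log(4/L)$, we have $F(L)\le C$ and $F(L)\log(1/L)\le1$. Lemma 8 therefore gives

$$n\le F(L)\Lambda/m+C\log n+C.$$

This implies $n\le C\Lambda$, so the last two terms are at most $C\log\Lambda$. Finally, we let $L$ decrease to $L(\mu,\mu')$. ∎

Algorithm 1 is the corresponding procedure.

**Algorithm 1.** March from $\mu\in S$ to $\mu'$.

1. **While** $\mu'\notin\mathcal T(S)$, choose a point of the segment beyond the previous one (initially $\mu$) at which $\beta\epsilon|J_N^{(m)}|\le\Delta_N^{(m)}\le\epsilon|J_N^{(m)}|$, and update there.
2. Update at $\mu'$.

The point required in line 1 exists, because $\Delta_N^{(m)}-\epsilon|J_N^{(m)}|$ is continuous, negative at every snapshot, and positive at $\mu'$. All updates lie in the current trust region, and by Theorem 9 their number is at most the right-hand side of (19).

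### 4.3. Trust region reduced basis algorithm

Turning is expensive in (19), since $F$ is concave. An optimal method should therefore know the direction of $\mu^*$ before it starts to move. Lemma 5 makes this possible: a cluster of $o(\Lambda)$ snapshots at the initial guess already locates $\mu^*$ up to an error $o(1)$.

**Algorithm 2.** Optimization with admissible updates.

1. Set $r=\lceil\Lambda^{1/(P+1)}\rceil$, $t=\epsilon^2/r$, $\nu^0=\mu^1$, and $S=\{\mu^1\}$.
2. **For** $i=0,\dots,P+1$:
   - (a) Update at the points of the grid $\nu^i+t\{0,\dots,r\}^P$.
   - (b) Let $\nu^{i+1}$ be a global minimizer of $J_N^{(m)}$ over $\mathcal D$.
   - (c) March from $\nu^i$ to $\nu^{i+1}$ using Algorithm 1.
3. Return $\nu^{P+2}$.

*Proof of Theorem* 2(i). We assume throughout that $\epsilon$ is sufficiently small. The first grid then lies in $\mathcal D$. Updates never increase $\delta$, so (13b) holds from the first step (a) onward.

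By (8), the minimizing property of $\nu^{i+1}$, and Lemma 3,

$$c_*\|\nu^{i+1}-\mu^*\|^2\le J(\nu^{i+1})-J(\mu^*)\le C\big(\delta(\nu^{i+1})+\delta(\mu^*)\big),\tag{20}$$

where $\delta$ refers to the model used in step (b). Hence there is a constant $c_1>0$ such that

$$\|\nu^i-\mu^*\|\le\eta_1:=e^{-c_1r}\qquad\forall i\ge1.\tag{21}$$

In particular, the later grids also lie in $\mathcal D$. Every grid point is within $C\epsilon^2$ of the snapshot $\nu^i$, and $z$ is Lipschitz continuous, so $\delta\le C\epsilon^2$ there. By Lemma 3 the grid points lie in the trust region. Thus the whole sequence of updates is admissible.

We next show that the output is accurate. Suppose that $\|\nu^j-\mu^*\|\le\eta_i$ for all $j\ge i$, where $\epsilon\le\eta_i\le\eta_1$ and $1\le i\le P+1$. We apply (13a) to the grid at $\nu^i$ with $\eta=2\eta_i$ and insert the result into (20). This gives

$$\|\nu^j-\mu^*\|^2\le C(6\eta_i/\rho)^{r+1}\le\eta_i^{r/2}\qquad\forall j\ge i+1.$$

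We may therefore take $\eta_{i+1}=\max\{\epsilon,\eta_i^{r/4}\}$. Since $r^{P+1}\ge\Lambda$ and $r\to\infty$, we have $c_1r(r/4)^{P+1}\ge\Lambda$. It follows that $\eta_{P+2}=\epsilon$.

It remains to count the updates. The grids contain at most $(P+2)(r+1)^P\le C\Lambda^{P/(P+1)}$ points. By (21), the first segment has length at most $L(\mu^1,\mu^*)+C\eta_1$ in the metric (4), and each later segment has length at most $C\eta_1$. By (16),

$$F(C\eta_1)\le1/g(C\eta_1)\le C/r.$$

Using Theorem 9 and the subadditivity of $F$, we find that the marches take at most

$$\tfrac1mF(L(\mu^1,\mu^*))\Lambda+C\Lambda/r+C\log\Lambda$$

updates in total. Since $\Lambda/r\le\Lambda^{P/(P+1)}$, the result follows. ∎

Algorithm 2 serves to identify the optimal constant. Its clustered snapshots are nearly linearly dependent, and step (b) is a global optimization problem, although one that involves only reduced quantities.

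*Remark* 10. The accuracy argument does not use the intermediate snapshots of Algorithm 1. If step (c) is replaced by a single update at $\nu^{i+1}$, regardless of the trust region, then the same accuracy is reached with $O(\Lambda^{P/(P+1)})=o(\Lambda)$ updates. The entire leading term in Theorem 2 is thus the price of updating only inside the trust region. This supports the relaxation proposed in [11]. Fast convergence of unconstrained subspace updates is also known in eigenvalue optimization [9].

## 5. Thermal fin model problem

In this section we compute the RB error for a one-dimensional fin in closed form. We then derive the lower bounds and compare them with freely placed snapshots.

### 5.1. Problem data and exact errors

Fix $L>0$, and let

$$X=H^1(0,\infty),\qquad a(w,v;\mu)=\int_0^\infty(\mu_1w'v'+wv)\,d\xi,\qquad f(v)=v(0),\qquad d=0.$$

This describes a fin with conductivity $\mu_1$, unit lateral heat transfer coefficient, and unit flux at the root. We write $x:=\log\mu_1$ and $\sigma:=e^{-x/2}$. The temperature is $u=\sigma e^{-\sigma\xi}$, and the root temperature is $f(u)=\sigma$. We take

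$$\mathcal D=[\tfrac12,2e^L]\times[-1,1]^{P-1},\qquad\mu^1=(1,0,\dots,0),\qquad\mu^*=(e^L,0,\dots,0).$$

The quotient $\int(v')^2/\int v^2$ takes all positive values, so $L(\mu^1,\mu^*)=L$.

Let $\tau_0:=\frac12\min_{\mathcal D}\sigma$. We consider two costs.

- The *compliant cost* has $\ell=f$ and $\lambda\mathcal R=\frac12e^{-3L/2}\mu_1+\frac{\tau_0}P\sum_{q\ge2}\mu_q^2$. It is strongly convex on $\mathcal D$, its minimizer is $\mu^*$, and $J\le(1+\sqrt2+\frac12)\sigma\le3\sigma$.
- The *noncompliant cost* has the weighted temperature
$$\ell(v)=\frac1{\tau_0}\int_0^{\tau_0}\ell_\tau(v)\,d\tau,\qquad\ell_\tau(v):=\int_0^\infty e^{-\tau\xi}v\,d\xi,$$
and $\lambda\mathcal R=1-\ell(u(\mu))+\|\mu-\mu^*\|^2$, so that $J=1+\|\mu-\mu^*\|^2$. The functional $\ell$ is continuous because $|\ell_\tau(v)|\le(2\tau)^{-1/2}\|v\|_{L^2}$.

Both costs satisfy (8). For the compliant cost we have $p_N=u_N$ and $r^{\rm du}=r^{\rm pr}$, so the two models in (5) coincide and $\Delta_N^{(m)}=\|r^{\rm pr}\|_{X'}^2/\alpha_{LB}$.

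Formula (22) below is the error of a classical rational approximant to the square root; compare [1, 8]. We derive it together with the other two estimates.

**Lemma 11.** *Let $x_1,\dots,x_N$ be the distinct values of $x$ on $S$. Let $\mu\in\mathcal D$, $B=B(x)$, and $e=u(\mu)-u_N(\mu)$. Then*

$$f(e)=\sigma\,\frac{2B^2}{1+B^2}.\tag{22}$$

*If $(\cdot,\cdot)_X=a(\cdot,\cdot;\bar\mu)$ and $\bar x=\log\bar\mu_1$, then*

$$\frac{\|r^{\rm pr}\|_{X'}^2}{\alpha_{LB}}\ge\sigma\,\frac{2B^2}{(1+B^2)^2}\,e^{|x-\bar x|/2}.\tag{23}$$

*If $x>\max_jx_j$, then the noncompliant output satisfies*

$$\ell(e)\ge\frac B{2(N+1)}.\tag{24}$$

*Proof.* We may assume that $x\ne x_j$ for all $j$. Let $\hat v(\kappa):=\int_0^\infty v\cos(\kappa\xi)\,d\xi$. Fourier analysis of the even extensions gives

$$a(w,v;\mu)=\frac1\pi\int_{\mathbb R}\Big(1+\frac{\kappa^2}{\sigma^2}\Big)\hat w\hat v\,d\kappa,\qquad f(v)=\frac1\pi\int_{\mathbb R}\hat v\,d\kappa,\qquad\hat u=\frac{\sigma^2}{\kappa^2+\sigma^2}.$$

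With $\sigma_j:=e^{-x_j/2}$, define

$$b(s):=\prod_{j=1}^N\frac{\sigma_j-s}{\sigma_j+s},\qquad Q:=\frac12\Big(b+\frac1b\Big),\qquad\varphi(\kappa):=\frac{Q(i\kappa)}{Q(\sigma)}.$$

Then $b(\sigma)=B$ and $1/Q(\sigma)=2B/(1+B^2)$. Since $|b(i\kappa)|=1$, we also have

$$Q(i\kappa)=\operatorname{Re}b(i\kappa),\qquad Q(i\kappa)^2=\tfrac12\big(1+\operatorname{Re}[b(i\kappa)^2]\big).$$

The function $b$ is bounded and holomorphic in the right half-plane. Poisson's formula therefore gives, for $\tau>0$,

$$\frac1\pi\int_{\mathbb R}\frac{\tau\,\varphi}{\kappa^2+\tau^2}\,d\kappa=\frac{b(\tau)}{Q(\sigma)},\qquad\frac1\pi\int_{\mathbb R}\frac{\tau\,\varphi^2}{\kappa^2+\tau^2}\,d\kappa=\frac{1+b(\tau)^2}{2Q(\sigma)^2}.\tag{25}$$

Because $Q$ is even, $1-\varphi$ is a polynomial of degree at most $N$ in $\kappa^2$ divided by $\prod_j(\kappa^2+\sigma_j^2)$. It vanishes at $\kappa^2=-\sigma^2$. By partial fractions, $(1-\varphi)\hat u$ is thus the transform of an element of $X_N^{\rm pr}$. The residual of this element is $v\mapsto\frac1\pi\int\varphi\hat v\,d\kappa$. It vanishes on the snapshots by (25), since $b(\sigma_j)=0$. Hence this element is $u_N$, and $\hat e=\varphi\hat u$. The first identity in (25) with $\tau=\sigma$ now gives (22).

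For (23), let $\bar\sigma:=e^{-\bar x/2}$. The second identity in (25) yields

$$\|r^{\rm pr}\|_{X'}^2=\frac1\pi\int_{\mathbb R}\frac{\bar\sigma^2\varphi^2}{\kappa^2+\bar\sigma^2}\,d\kappa\ge\frac{\bar\sigma}{2Q(\sigma)^2}=\bar\sigma\,\frac{2B^2}{(1+B^2)^2}.$$

The exact coercivity constant is $\min\{1,e^{x-\bar x}\}$, so $\bar\sigma/\alpha_{LB}\ge\sigma e^{|x-\bar x|/2}$. This proves (23).

For (24), let $0<\tau\le\tau_0$. Partial fractions and (25) give

$$\ell_\tau(e)=\frac1\pi\int_{\mathbb R}\frac{\tau\sigma^2\varphi}{(\kappa^2+\tau^2)(\kappa^2+\sigma^2)}\,d\kappa=\frac{\sigma^2}{\sigma^2-\tau^2}\cdot\frac{b(\tau)-(\tau/\sigma)b(\sigma)}{Q(\sigma)}.$$

Now $\sigma<\min_j\sigma_j$, so $b$ is positive and decreasing on $[0,\sigma]$. Using $\tau\le\sigma/2$ and $1/Q(\sigma)\ge B$, we obtain $\ell_\tau(e)\ge B\,b(\tau)/2$. Finally, $\sigma_j\ge2\tau_0$ implies $b(\tau)\ge(1-\tau/\tau_0)^N$, and averaging over $\tau$ gives (24). ∎

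### 5.2. Lower bounds

We may now bound the speed of every method that updates inside its trust region.

**Theorem 12.** *Let $0<\epsilon\le0.1$ and $0<L'\le L$. Consider a sequence that starts at $\mu^1$ and reaches a point with $\mu_1\ge e^{L'}$ with $n$ updates.*

(a) *If it is weakly admissible for the compliant cost, then*

$$n\ge\frac12F(L')\log\frac1{3\epsilon}.$$

(b) *If it is admissible for the compliant cost, with $(\cdot,\cdot)_X=a(\cdot,\cdot;\bar\mu)$ for a fixed $\bar\mu$, then*

$$n\ge\frac12F(L')\log\frac1{3\epsilon}+\frac{(L')^2}{8\pi^2}.$$

(c) *If it is weakly admissible for the noncompliant cost with $m=1$, then*

$$n\ge F(L')\Lambda-C\log\Lambda.$$

*Proof.* Let $y_k$ be the value of $x$ at $\mu^k$. Suppose that $y_{k+1}>\max_{j\le k}y_j$, and apply Lemma 11 at $\mu^{k+1}$ with $S=\{\mu^1,\dots,\mu^k\}$. Repeated values of $y_j$ only add positive terms, so

$$\sum_{j=1}^kg(y_{k+1}-y_j)\ge-\log B.$$

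In each case it remains to bound $B$ and to apply Lemma 7 on $[0,L']$.

(a) By (22), we have $J-J_N^{(m)}\ge\sigma B^2$ and $0<J_N^{(m)}\le J\le3\sigma$. Hence $B^2\le3\epsilon$. Lemma 7 applies with the constant $h=\frac12\log\frac1{3\epsilon}$, which exceeds $\frac12$.

(b) By part (a), $B^2\le0.3$, and so $(1+B^2)^2\le2$. Then (23) and (6) give $B^2e^{|y_{k+1}-\bar x|/2}\le3\epsilon$. Lemma 7 applies with

$$h(x)=\tfrac12\log\tfrac1{3\epsilon}+\tfrac14|x-\bar x|.$$

The claim follows from $\omega\ge2/\pi^2$ and $\int_0^{L'}|x-\bar x|\,dx\ge(L')^2/4$.

(c) Weak admissibility implies $|J-J_N^{(1)}|\le\epsilon J/(1-\epsilon)\le C\epsilon$. By (24), $B\le C(n+1)\epsilon$. We may assume that $n\le F(L)\Lambda$, and then $-\log B\ge h:=\Lambda-C\log\Lambda$. If $h\ge\frac12$, Lemma 7 gives the claim. Otherwise the claim is trivial after enlarging $C$. ∎

*Proof of Theorem* 2(ii). A point within distance $\epsilon$ of $\mu^*$ has $\mu_1\ge e^{L-2\epsilon}$, and $F(L-2\epsilon)\ge F(L)-C\epsilon$ for small $\epsilon$. We apply Theorem 12 with $L'=L-2\epsilon$, using part (a) if $m=2$ and part (c) if $m=1$. ∎

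The quadratic term in part (b) is caused by the error bound. Indeed, (22) shows that the true relative error of the compliant cost at distance $s$ in $x$ from a snapshot is at most

$$\frac{2B^2}{1-B^2}\le2\sinh^2\frac s4=\cosh\frac s2-1.$$

Steps of constant length $2\operatorname{arcosh}(1+\epsilon)$ are therefore weakly admissible, and their number grows only linearly in $L$.

*Remark* 13. The lower estimates for the errors in (22) and (24) persist on sufficiently fine discretizations. In terms of divided differences in $x$, the error is $\prod_j(x-x_j)$ times the Galerkin error of $u[x_1,\dots,x_N,x]$ in the span of $u[x_1],\dots,u[x_1,\dots,x_N]$. These spanning vectors are linearly independent even for coincident nodes. Along an increasing sequence of subspaces with dense union, the discrete solutions converge to $u$ together with all their $x$-derivatives, uniformly on $\mathcal D$. By compactness, the discrete error divided by $\prod_j(x-x_j)$ then converges uniformly over all node configurations. Hence, for any fixed bound on $N$, both estimates hold up to a factor of two on all sufficiently large subspaces.

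### 5.3. Comparison with freely placed snapshots

We finally compare the cost of reaching $\mu^*$ with the cost of an optimal offline basis for the whole segment. Let $\mathrm K(\cdot)$ be the complete elliptic integral of the first kind as a function of the modulus, and set

$$G(L):=\frac{\mathrm K(\sqrt{1-e^{-L}})}{\pi\,\mathrm K(e^{-L/2})}.$$

As $L\to\infty$, we have $G(L)=(L+\log16)/\pi^2+o(1)$.

**Theorem 14.** *Consider the compliant cost, with $L$ fixed and $\epsilon\to0$. The least number of updates of an admissible sequence from $\mu^1$ to $\mu^*$ is $\frac12F(L)\Lambda+O(\log\Lambda)$. The least cardinality of a set $S$ for which $\mathcal T(S)$ contains the entire segment from $\mu^1$ to $\mu^*$ is $\frac12G(L)\Lambda+O(1)$. The limiting ratio $F(L)/G(L)$ tends to $2$ as $L\to\infty$.*

*Proof.* The two models coincide, so the first statement follows from Theorem 12(a) and from Algorithm 1 with $m=2$.

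For the second statement, note that $\Delta_N^{(m)}$ lies between $f(e)$ and $Cf(e)$, since $f(e)=a(e,e;\mu)$. By (22), the condition $B^2\le3\epsilon$ is therefore necessary for membership in $\mathcal T(S)$, and $B^2\le c\epsilon$ is sufficient.

The minimum of $\max_{[0,L]}B^2$ over all choices of $N$ nodes is the Zolotarev number $Z_N$ of the intervals $\pm[e^{-L/2},1]$, and it is attained by distinct nodes in $[0,L]$ [1, 16]. By [4, equation (3.1) and Corollary 3.2],

$$e^{-2N/G(L)}\le Z_N\le4e^{-2N/G(L)}.$$

This gives the second statement. The third follows from (16). ∎

The factor of two has a simple interpretation. In an offline basis, a typical parameter has snapshots on both sides. At the front of a moving trust region, it has snapshots on one side only.

## 6. Conclusions

For affine, symmetric, coercive problems with a positive cost that grows quadratically about an interior minimizer, we have determined the leading term of the worst-case number of updates that a certified trust region method needs to reach the optimum. It is $F(L)\log(1/\epsilon)$ for the uncorrected cost, for any fixed number of parameters.

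The analysis also quantifies three design choices. First, moving the dual-weighted residual from the error bound into the cost halves the worst-case leading term. Second, allowing updates outside the trust region removes this term altogether. Third, measuring residuals in a fixed reference norm can turn linear growth in $L$ into at least quadratic growth. It remains open whether a numerically stable descent method attains the optimal constant when $P>1$, and what the corresponding constant is for parabolic problems.

## Appendix A. Deferred proofs

### A.1. Proof of Lemma 5

*Proof.* By (1) and a Neumann series, there is $\rho>0$ such that $z$ extends to a bounded holomorphic function on the set of points of $\mathbb C^P$ within distance $2\rho$ of $\mathcal D$ in the maximum norm. The function $w(\zeta):=(I-\Pi)z(\nu+\zeta)$ has the same bound and vanishes on $t\{0,\dots,r\}^P$.

Let $\chi(s):=\prod_{j=0}^r(s-jt)$. The tensor product interpolant of $w$ on the grid is zero. We express this interpolant by Hermite's contour formula in each variable and subtract it from Cauchy's formula for $w$. For $\|\zeta\|_\infty\le\eta$, this gives

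$$w(\zeta)=\frac1{(2\pi i)^P}\oint_{|s_1|=\dots=|s_P|=\rho}\Big[1-\prod_{q=1}^P\Big(1-\frac{\chi(\zeta_q)}{\chi(s_q)}\Big)\Big]\frac{w(s)\,ds}{\prod_q(s_q-\zeta_q)}.$$

On the contour,

$$\Big|\frac{\chi(\zeta_q)}{\chi(s_q)}\Big|\le\Big(\frac{2\eta}{\rho-\eta}\Big)^{r+1}\le\Big(\frac{3\eta}\rho\Big)^{r+1}\le1.$$

Hence $\|w(\zeta)\|\le C(3\eta/\rho)^{r+1}$ for all complex $\zeta$ with $\|\zeta\|_\infty\le\eta$, which contains (13a).

For (13b), take $\eta=\rho/8$ and put $\rho':=\rho/\operatorname{diam}\mathcal D$. For $\mu\in\mathcal D$, the function $s\mapsto w(s(\mu-\nu))$ is holomorphic and bounded by $C$ on $\{s\in\mathbb C:\operatorname{dist}(s,[0,1])<\rho'\}$. It is bounded by $C(3/8)^r$ on the disk $|s|\le\rho'/8$. If this disk contains $s=1$, we are done.

Otherwise, we apply the two-constants theorem [14] to the logarithm of the norm, which is subharmonic, on the region with the disk removed. This gives $\delta(\mu)\le C(3/8)^{\vartheta r}$, where $\vartheta>0$ is the harmonic measure of the circle at $s=1$. The number $\vartheta$ depends only on $\rho'$. ∎

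### A.2. Proof of Lemma 6

*Proof.* By (14), the Laplace transform of $g$ is $\Phi(s)/s$, where

$$\Phi(s):=\sum_{j=0}^\infty\frac1{j+\frac12}\cdot\frac s{s+j+\frac12}=\psi(s+\tfrac12)-\psi(\tfrac12).$$

As a convergent positive combination of the functions $s/(s+t)$, $t>0$, the function $\Phi$ is a complete Bernstein function. Its reciprocal is therefore a Stieltjes function [15, Theorems 6.2 and 7.3]. That is,

$$\frac1{\Phi(s)}=\frac{a_0}s+a_1+\int_{(0,\infty)}\frac{d\varsigma(t)}{s+t},$$

with $a_0,a_1\ge0$ and a positive measure $\varsigma$ satisfying $\int(1+t)^{-1}d\varsigma<\infty$.

Since $\Phi(s)\to\infty$ as $s\to\infty$, we have $a_1=0$. Near zero, $\Phi(s)=\frac{\pi^2}2s-7\zeta(3)s^2+O(s^3)$. It follows that

$$a_0=\frac2{\pi^2},\qquad\int\frac{d\varsigma(t)}t=\frac{28\zeta(3)}{\pi^4}.$$

We set $\omega(x):=2/\pi^2+\int e^{-tx}d\varsigma(t)$. This function is continuous and nonincreasing, and its Laplace transform is $1/\Phi$. In particular, it is integrable near zero, and (7) holds. Integrating $\omega$ gives the first two inequalities in (16).

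The left-hand side of (15) has Laplace transform $1/s$, so it equals one almost everywhere. Splitting the integral at $x/2$ shows that it is continuous for $x>0$, and thus (15) holds everywhere. Finally, (15) and the monotonicity of $g$ give $g(L)F(L)\le1$. ∎
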